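# The Regularized Generalized Covariance (RGCov) Estimator with Many Transformations and Lags: A Sharp Growth Condition and Full Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regularized Generalized Covariance (RGCov) estimator was designed for a large number $K$ of transformed errors, but its limit theory keeps $K$ and the number $H$ of lags fixed. We prove asymptotic normality when both grow, with $K=\infty$ allowed, provided that $HN^2=o(\sqrt T)$, where $N$ is an effective dimension determined by the shrinkage. This condition cannot be weakened to $O(\sqrt T)$. For the mixed causal-noncausal VAR($p$) model with unknown error density, we derive the semiparametric efficiency bound and show that, outside a degenerate case, no fixed $K$ and $H$ attain it. We then give one system of transformations with which the RGCov estimator attains the bound for every error density having finite variance, finite Fisher information and no Gaussian projection. The shrinkage may vanish at any polynomial speed, and global identification follows from the same conditions.

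## 1 Introduction

Vector autoregressions with roots on both sides of the unit circle give a stationary description of bubbles and other transitory explosive episodes [Lanne and Saikkonen (2013), Gourieroux and Jasiak (2017), Davis and Song (2020)]. Second-order moments do not locate the roots, and a likelihood requires the choice of a non-Gaussian error density. The Generalized Covariance (GCov) estimator avoids this choice by bringing close to zero the autocovariances of $K$ transformations of the errors at $H$ lags [Gourieroux and Jasiak (2023)]. Because its criterion inverts a $K\times K$ variance matrix, Giancaterini, Hecq, Jasiak and Manafi Neyazi (2025), henceforth GHJM, add a ridge term $\delta_T$. Their main result (Propositions 1 and 2) is that this RGCov estimator is consistent and asymptotically normal, and that it is as efficient as GCov when $\delta_T\to0$.

That result has two limitations. It requires fixed $K$ and $H$ and an invertible limit of the regularized variance, so it does not say how large the dimension may be. In addition, its efficiency is relative to the $HK^2$ conditions selected, which need not contain all the information in the model. This paper removes both limitations, for the same objective function.

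In the general model, we extend the result to increasing $H$ and to increasing or infinite $K$ (Proposition 1), under a growth condition that is sharp (Proposition 2). In the mixed VAR model, we show that one explicit system of transformations makes the RGCov estimator efficient among all regular estimators (Propositions 3 and 4). This holds for the shrinkage $\delta_T=\eta/T$ and for the Student errors with four degrees of freedom that GHJM use in their simulations.

Within the GCov literature, Gourieroux and Jasiak (2023) argue informally that finer and finer transformations of a univariate Markov process lead to likelihood efficiency. Increasing sets of transformations and other forms of shrinkage have been studied for the associated tests [Jasiak and Manafi Neyazi (2023), Giancaterini et al. (2026)]. The online estimator of Jasiak and Manafi Neyazi (2026) keeps $K$ and $H$ fixed.

The closest efficiency results concern scalar series. Gassiat (1993) obtains the bound for noncausal autoregressions and finds that the error scale is the hardest nuisance parameter. Our least favorable submodel is the matrix version of hers. Velasco (2022) reaches likelihood efficiency by optimally weighting a continuum of pairwise conditions on the characteristic function of the residuals. The principle that moment conditions are efficient when they span the score is developed in Carrasco and Florens (2014). We know of no earlier estimator shown to be efficient in the mixed VAR model with an unrestricted multivariate error density.

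For general nonlinear moment conditions, Newey and Windmeijer (2009) allow $o(T^{1/3})$ moments with independent data and possibly weak identification, and Chang, Chen and Chen (2015) treat dependent data. For well-conditioned RGCov, we obtain $o(T^{1/2})$ moments. The bias that appears at this boundary is of the type known for GMM [Newey and Smith (2004)].

Section 2 presents the model, the estimator and the transformations. Section 3 states the results, and Section 4 concludes. The regularity conditions and the main proofs are in Appendix A.

## 2 The Model and the RGCov Estimator

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_{op}$ is the operator norm, and $\partial_j=\partial/\partial\theta_j$. The letter $c$ denotes positive constants that do not depend on $T$.

### 2.1 The Model

Let $(Y_t)$ be strictly stationary and ergodic, with

$$g(\tilde Y_t;\theta_0)=u_t,\qquad \tilde Y_t=(Y_t,\dots,Y_{t-p}).\tag{2.1}$$

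The function $g$ is known, $(u_t)$ is i.i.d., and $\theta_0$ is interior to a compact set $\Theta\subset\mathbb R^d$, with $d$ fixed. We observe $\tilde Y_1,\dots,\tilde Y_T$. In (2.1), $Y_t$ may have countably many components, so that more series can be used as $T$ grows.

The leading example is the $n$-dimensional causal-noncausal VAR($p$) model

$$Y_t=\theta_0X_{t-1}+u_t,\qquad X_{t-1}=(Y_{t-1}',\dots,Y_{t-p}')'.\tag{2.2}$$

Here $\theta=[\Phi_1,\dots,\Phi_p]$ and $\Phi_\theta(z)=Id-\sum_i\Phi_iz^i$. We identify $n\times np$ matrices with their vectorizations. For this model we use only the following conditions.

**Assumption V.**

i) $\det\Phi_{\theta_0}(z)\ne0$ for $|z|=1$.

ii) The error has mean $\mu$, finite variance $\Sigma$, and a density $f$ such that $\sqrt f$ has a square integrable weak gradient.

iii) No combination $y'u_t$ with $y\ne0$ is Gaussian.

Write $\bar u=u-\mu$, $\varphi=-\nabla f/f$ and $\mathcal F=E[\varphi(u_t)\varphi(u_t)']$. The stationary solution is

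$$X_{t-1}=\mu_X+\sum_{j\in\mathbb Z}\Psi_j\bar u_{t-j},\qquad \Psi(z)=\sum_j\Psi_jz^j=(z\,Id,\dots,z^pId)'\,\Phi_{\theta_0}(z)^{-1},\tag{2.3}$$

and $\|\Psi_j\|$ decreases geometrically in $|j|$.

### 2.2 The RGCov Estimator

Let $a_1,a_2,\dots$ be real functions of the error vector, and let $v_t(\theta)=(a_k[g(\tilde Y_t;\theta)])_{k\le K}$. If $K=\infty$, this vector is required to lie in $\ell^2$, and matrices are read as operators. Denote its autocovariances by $\Gamma(h;\theta)$ and its sample mean by $\bar v(\theta)$, and set

$$\hat\Gamma(h;\theta)=\frac1T\sum_{t=h+1}^T[v_t(\theta)-\bar v(\theta)][v_{t-h}(\theta)-\bar v(\theta)]',\qquad \hat\Gamma(0,\theta,\delta)=\hat\Gamma(0;\theta)+\delta\,Id.$$

The RGCov estimator $\hat\theta_T$ is any measurable global minimizer over $\Theta$ of

$$L_T(\theta)=\sum_{h=1}^H Tr\big[\hat\Gamma(h;\theta)\hat\Gamma(0,\theta,\delta)^{-1}\hat\Gamma(h;\theta)'\hat\Gamma(0,\theta,\delta)^{-1}\big].\tag{2.4}$$

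We let $K=K_T\le\infty$, $H=H_T$ and $\delta=\delta_T\in(0,\bar\delta]$ be deterministic sequences.

### 2.3 Nonlinear Transformations

GHJM transform each component of the error separately. Corollary 1 below shows that efficiency can require joint transformations. For the VAR model we use

$$a_\alpha(u)=\prod_{i=1}^n\frac{(\tanh u_i)^{\alpha_i}}{\sqrt{\alpha_i!}},\qquad \alpha\in\mathbb N^n\setminus\{0\},\tag{2.5}$$

listed by increasing degree $|\alpha|=\sum_i\alpha_i$.

The criterion can be computed exactly when $K=\infty$. Let $x_t=\tanh(Y_t-\theta X_{t-1})$, componentwise. Let $\mathcal K$ be the $T\times T$ matrix $[\exp(x_s'x_t)]$, centered by rows and columns, and let $\mathcal P=\mathcal K(\mathcal K+T\delta\,Id)^{-1}$. Then

$$L_T(\theta)=\sum_{h=1}^H\sum_{s,t>h}\mathcal P_{s,t}\mathcal P_{s-h,t-h}.$$

Each lag thus contributes a normalized kernel dependence measure of the kind studied by Bach and Jordan (2002) and Fukumizu et al. (2008).

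## 3 The RGCov Estimator in Increasing Dimension

### 3.1 Definition

The relevant dimension is the size of the transformed error after regularized standardization. Set

$$W=[\Gamma(0;\theta_0)+\delta\,Id]^{-1/2},\qquad w_t(\theta)=W[v_t(\theta)-Ev_t(\theta_0)],\qquad C=W\Gamma(0;\theta_0)W\le Id.$$

We omit the argument of $w_t$ and $\partial_jw_t$ at $\theta_0$. Fix a closed ball $\mathcal B\subset\Theta$ centered at $\theta_0$. Let $m_{i,t}$ be the supremum over $\mathcal B$ of the norms of the partial derivatives of order $i$ of $w_t(\theta)$, for $i=0,1,2$.

**Definition 1:** A sequence $N_T\ge1$ is an *effective dimension* if, for some fixed conjugate exponents $r,r^*\in[1,\infty]$,

$$\|w_t\|_{L^4}+\|m_{0,t}\|_{L^r}+\|m_{1,t}\|_{L^2}+\|m_{2,t}\|_{L^{r^*}}\le c\sqrt{N_T}.\tag{3.1}$$

The *effective number of conditions* is $q_T=H_TN_T^2$.

Suppose, for example, that the components of $v_t(\theta)$ have these norms uniformly bounded, with $r=r^*=2$. Then one can take $N_T$ of order $K/(\lambda_{\min}+\delta)$, where $\lambda_{\min}$ is the smallest eigenvalue of $\Gamma(0;\theta_0)$. In a well-conditioned problem, this gives $q_T=HK^2$. If the norms of the whole vector $v_t(\theta)$ are bounded, one can take $N_T$ of order $1/\delta$, whatever $K$.

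For the system (2.5), the effective dimension is smaller than every power of $1/\delta$. The proof uses polynomial approximation, in the spirit of Belkin (2018), and needs no lower bound on the density.

**Lemma 1:** Let $u_t$ have a density, and let $a$ stack the first $K\le\infty$ functions (2.5). For each $\epsilon>0$ there is a constant $c$, independent of $K$ and of $\delta\in(0,\bar\delta]$, such that

$$\sup_u\big\|W\partial_u^\beta[a(u)-Ea(u_t)]\big\|\le c\,\delta^{-\epsilon},\qquad|\beta|\le2.$$

Proof: We must bound the derivatives of $y'[a(u)-Ea(u_t)]$ uniformly over $y$ with $\|W^{-1}y\|\le1$. Write this function as $F(x)$, where $x=\tanh u\in[-1,1]^n$, and let $\nu$ be the law of $\tanh u_t$. The constraint gives $\|F\|_{L^2(\nu)}\le1$ and $\|y\|^2\le1/\delta$.

Let $m\ge1$ be the smallest integer with $\sum_{k>m}k^4n^k/k!\le\delta$. Then $m=o(\log(1/\delta))$ as $\delta\to0$. Let $P$ collect the terms of $F$ of degree at most $m$. Since $\sum_{|\alpha|=k}1/\alpha!=n^k/k!$, the Cauchy-Schwarz inequality bounds $F-P$ and its first two derivatives by 1 on the cube.

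Hence $\|P\|_{L^2(\nu)}\le2$, and the subset of the cube where $|P|\le4$ has $\nu$-measure at least $3/4$. By absolute continuity, its volume is at least some $\eta>0$ that depends only on $\nu$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_V|P|\le\big(4n\,\mathrm{vol}(V)/\mathrm{vol}(V_0)\big)^m\sup_{V_0}|P|$$

for a convex body $V\subset\mathbb R^n$, a measurable $V_0\subset V$ and a polynomial of degree at most $m$. Thus $|P|\le4(4n2^n/\eta)^m$ on the cube. By Markov's polynomial inequality, each differentiation multiplies this bound by at most $m^2$. These bounds are $\delta^{-o(1)}$, and the first two derivatives of $\tanh$ are bounded. QED

### 3.2 The Asymptotic Properties

#### 3.2.1 The General Model

Let $D_{j,h}=E[\partial_jw_t\,w_{t-h}'+w_t\,\partial_jw_{t-h}']=W\partial_j\Gamma(h;\theta_0)W$. Define the $d\times d$ matrices $J_T$, $I_T$ and the vector $S_T$ by

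$$(J_T)_{jk}=\sum_{h=1}^HTr(D_{j,h}D_{k,h}'),\qquad (I_T)_{jk}=\sum_{h=1}^HTr(D_{j,h}CD_{k,h}'C),$$

$$(S_T)_j=-\frac1{\sqrt T}\sum_{h=1}^H\sum_{t=h+1}^Tw_t'D_{j,h}w_{t-h}.$$

In the notation of GHJM, $J_T=J(\theta_0,\delta_T)/2$ and $I_T=I(\theta_0,\delta_T)/4$. Let $\hat J_T$ and $\hat I_T$ be obtained by replacing $\Gamma$ with $\hat\Gamma$ and $\theta_0$ with $\hat\theta_T$.

**Proposition 1:** Under Assumptions A.1 and A.2 of Appendix A:

i) If $q_T=o(T)$, then $\hat\theta_T-\theta_0=O_p(\sqrt{q_T/T})$.

ii) If $q_T=o(\sqrt T)$, then $J_T\ge c\,Id$ for large $T$, and

$$\sqrt T\,J_T^{1/2}(\hat\theta_T-\theta_0)=J_T^{-1/2}S_T+O_p(q_T/\sqrt T).\tag{3.2}$$

This vector converges in law to $N(0,\Omega)$ along any subsequence on which $J_T^{-1/2}I_TJ_T^{-1/2}\to\Omega$. In particular, if $J_T\to J$ and $I_T\to I$, then

$$\sqrt T(\hat\theta_T-\theta_0)\stackrel d\to N(0,J^{-1}IJ^{-1}).$$

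iii) If $q_T=o(\sqrt T)$, then $J_T^{-1/2}(\hat J_T-J_T)J_T^{-1/2}$ and $J_T^{-1/2}(\hat I_T-I_T)J_T^{-1/2}$ tend to zero in probability.

Assumption A.1 asks that some fixed finite subset of the conditions identify $\theta_0$. Assumption A.2 is a weak dependence condition, which holds under geometric mixing and moments of order above four. Up to the moment conditions made explicit here, Propositions 1 and 2 of GHJM are the case of fixed $K$ and $H$, with $N_T=1$.

The growth condition cannot be relaxed in this class of models, however the growth is divided between $H$ and $K\to\infty$.

**Proposition 2:** Let $Y_{i,t}$, $i\ge1$, $t\in\mathbb Z$, be independent and uniform on $[-\sqrt3,\sqrt3]$. Take $\Theta=[-1/2,1/2]$, $\theta_0=0$, $a_k(u)=u_k$, $\delta_T=1$, and

$$g(\tilde Y_t;\theta)=e^\theta\,(Y_{1,t}-\theta Y_{1,t-1},\,Y_{2,t},\,Y_{3,t},\dots).$$

Assumptions A.1 and A.2 hold with $N_T=K_T$, and $J_T^{-1}I_TJ_T^{-1}=1$. If $K_T\to\infty$ and $q_T/\sqrt T\to\kappa\in(0,\infty)$, then

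$$\sqrt T(\hat\theta_T-\theta_0)\stackrel d\to N(-\kappa,1).$$

The bias arises because the ridge criterion is not scale invariant. It can be lowered by moving $\theta$ in a direction that shrinks the transformed errors.

#### 3.2.2 Efficiency in the Causal-Noncausal VAR Model

For a direction $\tau$ of size $n\times np$, define the matrix $J^*$ and the vector $S_T^*$ by

$$\tau'J^*\tau=\sum_{j\ne0}\big\{Tr(\mathcal F\,\tau\Psi_j\Sigma\Psi_j'\tau')+Tr(\tau\Psi_j\,\tau\Psi_{-j})\big\},\tag{3.3}$$

$$\tau'S_T^*=\frac1{\sqrt T}\sum_{1\le s\ne t\le T}\varphi(u_t)'\tau\Psi_{t-s}\bar u_s.\tag{3.4}$$

On the left-hand sides, $\tau$ is vectorized.

**Proposition 3:** Consider model (2.2) under Assumption V, with the transformations (2.5). Let $K_T\to\infty$ or $K_T=\infty$, let $H_T\to\infty$, and let $\delta_T\to0$. Suppose that

$$H_T=O(T^{1/2-\epsilon})\quad\text{and}\quad1/\delta_T=O(T^{\kappa})\qquad\text{for some }\epsilon>0,\ \kappa<\infty.$$

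Then $J^*$ is positive definite, $\hat J_T\to J^*$ in probability, and

$$\sqrt T(\hat\theta_T-\theta_0)=(J^*)^{-1}S_T^*+o_p(1)\stackrel d\to N\big(0,(J^*)^{-1}\big).$$

There is no upper bound on $K_T$ and no smoothness condition on $\varphi$. The set $\Theta$ may contain parameters with any configuration of roots, so the causal and noncausal orders need not be known.

To show that $(J^*)^{-1}$ is the efficiency bound, consider densities $f_T$ such that

$$\sqrt T(\sqrt{f_T}-\sqrt f)\to\tfrac12b\sqrt f\ \text{ in }L^2(du),\qquad\sup_T\int\big(\|u\|^2f_T+\|\nabla\sqrt{f_T}\|^2\big)du<\infty.\tag{3.5}$$

The choices $f_T=f(1+b/\sqrt T)$, with $b$ centered, bounded and of bounded gradient, already give a dense set of scores $b$. Let $P_T^{\tau,b}$ be the law of the stationary sample with parameter $\theta_T=\theta_0+\tau/\sqrt T$ and errors $\mathcal A_T(e_t)$, where the $e_t$ are i.i.d. with density $f_T$ and

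$$\mathcal A_T(e)=e-T^{-1/2}\tau[\mu_X+\Psi_0(e-\mu)].$$

Let $P_T$ be the true law. In part ii) below, we take $f_T=f$.

**Proposition 4:** Under Assumption V:

i) Under $P_T$,

$$\log\frac{dP_T^{\tau,b}}{dP_T}=\tau'S_T^*+\frac1{\sqrt T}\sum_{t=1}^Tb(u_t)-\frac12\big[\tau'J^*\tau+Eb(u_t)^2\big]+o_p(1).$$

The two sums are asymptotically independent and normal, with variances $\tau'J^*\tau$ and $Eb(u_t)^2$.

ii) Let $\tilde\theta_T$ be any estimator such that $\sqrt T(\tilde\theta_T-\theta_T)$ has the same limit law under $P_T^{\tau,0}$ for all $\tau$. Then this law is the convolution of $N(0,(J^*)^{-1})$ with a probability measure.

iii) The estimator of Proposition 3 satisfies $\sqrt T(\hat\theta_T-\theta_T)\stackrel d\to N(0,(J^*)^{-1})$ under every sequence $P_T^{\tau,b}$.

Part ii) involves only affine images of $f$. Hence no regular estimator improves on RGCov, even if it uses knowledge of the error density up to an affine transformation. By contrast, a fixed design loses information.

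**Corollary 1:** Under Assumption V, fix finite $K$ and $H$, and continuously differentiable transformations that are square integrable together with their gradients. Fix $\delta\ge0$ such that $\Gamma(0;\theta_0)+\delta\,Id$ and the corresponding matrix $J$ are invertible. Then $J^{-1}IJ^{-1}\ge(J^*)^{-1}$. Equality requires both that $\det\Phi_{\theta_0}(z)$ be constant and that each component of $\varphi$ be a linear combination of $1,a_1,\dots,a_K$.

The first requirement fails as soon as the characteristic equation has a root. The second fails for componentwise transformations of spherical Student errors with $n\ge2$. Indeed, with $\nu$ degrees of freedom, $\varphi(u)=(\nu+n)u/(\nu+\|u\|^2)$ is not additive in the coordinates.

## 4 Conclusion

The sandwich formula for the RGCov estimator remains valid as long as the effective number of conditions is $o(\sqrt T)$, and it can fail at order $\sqrt T$. With factorially weighted transformations, the ridge keeps the effective dimension below every power of $T$ while the approximation of the score becomes exact. A single minimization then gives a fully efficient estimator of the mixed VAR model.

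The results are asymptotic, and they take the dimension of $\theta$ as fixed and the tuning parameters as deterministic. They do not cover an unrestricted VAR of increasing dimension, and the efficiency theory requires a finite error variance.

## Appendix A

**Assumption A.1**

i) Model (2.1) holds. For each $T$, $v_t(\theta)$ is continuous on $\Theta$ and twice continuously differentiable on $\mathcal B$.

ii) There are fixed finite $K_0$ and $H_0$, with $K_0\le K_T$ and $H_0\le H_T$ for large $T$, that have the following property. The vector $\gamma(\theta)$ of autocovariances of the first $K_0$ components of $v_t(\theta)$ at lags $1,\dots,H_0$ vanishes only at $\theta_0$, where its Jacobian has rank $d$.

iii) The suprema of the absolute values of these $K_0$ components over $\Theta$, and of their first derivatives over $\mathcal B$, are square integrable.

**Assumption A.2**

$N_T$ is an effective dimension. For $\xi_t=\partial_jw_t\,w_{t-h}'$, uniformly in $j$, in $|h|\le H_T$ and in the intervals $\mathcal T\subset\{1,\dots,T\}$,

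$$E\Big\|\sum_{t\in\mathcal T}(\xi_t-E\xi_t)\Big\|^2\le c\,TN_T^2.$$

This inequality holds if $(Y_t)$ is geometrically $\beta$-mixing and $w_t$, $\partial_jw_t$ have $L^s$ norms $O(\sqrt{N_T})$ for some $s>4$. To see this, use Lemma 1 of Yoshihara (1976). It states that making two blocks with mixing coefficient $\beta$ independent changes the expectation of a function by at most $4m\beta^{\epsilon/(1+\epsilon)}$, if the $L^{1+\epsilon}$ norm of the function is at most $m$ under both laws.

If $k>2|h|$, the dates in $\xi_0$ and $\xi_k$ are at least $k/2$ apart. If $0\le k\le2|h|$, the earliest or the latest of the dates $0,-h,k,k-h$ carries a centered factor $w$ and is at least $k/2$ away from the other three. In this case the two dates in $\xi_0$ are also at least $k/2$ apart. In both cases, $|E\,Tr(\xi_0\xi_k')-\|E\xi_0\|^2|\le cN_T^2\rho^k$ for some $\rho<1$, which is summable.

### Proof of Proposition 1

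We drop the index $T$ where possible. For lists of $H$ matrices, set $\langle A,\tilde A\rangle=\sum_{h=1}^HTr(A_h\tilde A_h')$, with norm $\|\cdot\|$. A list is multiplied by a single matrix term by term. For $h\ge0$, define

$$R_h(\theta)=W\hat\Gamma(h;\theta)W,\qquad U_h=\frac1T\sum_{t=h+1}^Tw_tw_{t-h}'.$$

Let $R$, $U$ and $D_j$ be the lists indexed by $h=1,\dots,H$. Write $D\Delta=\sum_j\Delta_jD_j$, and let $D^*$ be the adjoint map. Then $J_T=D^*D$ and $S_T=-\sqrt TD^*U$. With

$$M(\theta)=W\hat\Gamma(0,\theta,\delta)W=Id+R_0(\theta)-C,\qquad B=M^{-1},$$

the criterion is $L_T=\langle R,BRB\rangle$.

**1) Proof of Consistency**

The $w_t$ are i.i.d. and centered, so products $w_tw_s'$ with $s<t$ are uncorrelated for distinct pairs. Therefore, for $h\ge1$,

$$EU_hU_h'=EU_h'U_h=\frac{T-h}{T^2}\,Tr(C)\,C,\qquad Tr(C)\le cN.\tag{a.1}$$

Also, $E\|U_0-C\|^2\le cN^2/T$. Let $\sigma$ be the maximum of $\|T^{-1}\sum_{t\in\mathcal T}w_t\|$ over intervals $\mathcal T\subset\{1,\dots,T\}$. Doob's inequality gives $\sigma=O_p(\sqrt{N/T})$, and $\|R_h(\theta_0)-U_h\|\le3\sigma^2$ for every $h$. Thus

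$$\|U\|=O_p(\sqrt{q/T}),\quad\|R(\theta_0)-U\|=O_p(\sqrt q/T),\quad\|M(\theta_0)-Id\|=O_p(N/\sqrt T).\tag{a.2}$$

If $q=o(T)$, it follows that $L_T(\hat\theta_T)\le L_T(\theta_0)=O_p(q/T)$.

We now bound $L_T$ from below by a criterion of fixed dimension. Let $P$ be the $K\times K_0$ matrix that selects the first $K_0$ components, and let $A=\hat\Gamma(0,\theta,\delta)$. Then

$$A^{-1}\ge P(P'AP)^{-1}P'\ge PP'/\lambda,\qquad\lambda=\sup_\Theta\|P'AP\|_{op}=O_p(1).$$

The quantity $Tr(GB_1G'B_2)$ is nondecreasing in each of $B_1,B_2\ge0$. Hence

$$L_T(\theta)\ge\|\hat\gamma(\theta)\|^2/\lambda^2,$$

where $\hat\gamma$ is the sample version of $\gamma$. So $\hat\gamma(\hat\theta_T)$ and $\hat\gamma(\theta_0)$ are both $O_p(\sqrt{q/T})$.

By A.1 and the uniform ergodic theorem, $\hat\gamma\to\gamma$ uniformly on $\Theta$, and the Jacobians converge uniformly on $\mathcal B$. The first fact gives consistency. The second, with the rank condition and the mean value formula, gives i). The same matrix inequality, applied to $\Gamma(0;\theta_0)+\delta\,Id$, shows that $J_T\ge c\,Id$.

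**2) Proof of Asymptotic Normality**

Put $\varepsilon=q/\sqrt T\to0$ and $\Delta=\hat\theta_T-\theta_0$, and define

$$e=T^{-1/2}+\|\Delta\|,\qquad\bar e=T^{-1/2}+\|J_T^{1/2}\Delta\|.$$

We have $e\le c\,\bar e$. By i), $Ne\le\sqrt q\,e=O_p(\varepsilon)$.

a) *Local bounds.* At $\theta_0$, the matrix $\partial_jR_h$ differs from $T^{-1}\sum_{t>h}(\partial_jw_t\,w_{t-h}'+w_t\,\partial_jw_{t-h}')$ by at most $6\sigma T^{-1}\sum_tm_{1,t}=O_p(N/\sqrt T)$, uniformly in $h$. That average has mean $(1-h/T)D_{j,h}$. Since $\|D_{j,h}\|\le cN$ and $H\le\sqrt T$, Assumption A.2 gives

$$\|\partial_jR(\theta_0)-D_j\|=O_p(\sqrt{q/T}),\qquad\|\partial_jM(\theta_0)-D_{j,0}\|=O_p(N/\sqrt T).$$

By Hölder's inequality for sample averages, $\max_h\sup_{\mathcal B}\|\partial_j\partial_kR_h\|$ is at most a constant times $|m_0|_r|m_2|_{r^*}+|m_1|_2^2$, where $|\cdot|_r$ is the empirical $L^r$ norm. This is $O_p(N)$ by (3.1). Integrating along the segment from $\theta_0$ to $\hat\theta_T$, we obtain, at $\hat\theta_T$,

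$$\|\partial_jR-D_j\|=O_p(\sqrt q\,e),\qquad\|R-U-D\Delta\|=O_p(\sqrt q\,e^2)=O_p(\varepsilon e),\tag{a.3}$$

$$\|\partial_jM-D_{j,0}\|+\|M-Id\|+\|B-Id\|=O_p(Ne).\tag{a.4}$$

Moreover, $\|R\|^2\le\|M\|_{op}^2L_T(\hat\theta_T)=O_p(q/T)$.

b) *First-order conditions.* With probability tending to one, at $\hat\theta_T$,

$$0=2\langle\partial_jR,BRB\rangle+\langle R,(\partial_jB)RB+BR(\partial_jB)\rangle.\tag{a.5}$$

By (a.3) and (a.4), $BRB=U+D\Delta+\varrho$ with $\|\varrho\|=O_p(\varepsilon e)$, and

$$\langle\partial_jR,BRB\rangle=\langle D_j,U+D\Delta+\varrho\rangle+O_p(\varepsilon e).\tag{a.6}$$

c) *The derivative of the weights.* Write $F=D_{j,0}$. This matrix is symmetric, and $Tr|F|\le2E\|\partial_jw_t\|\|w_t\|\le cN$. From $\partial_jB=-B(\partial_jM)B$ and (a.4), we get $\|\partial_jB+F\|_{op}=O_p(N^2e)$. Since $N^2q/T\le\varepsilon^2$, the last term of (a.5) equals

$$-\langle R,FR+RF\rangle+O_p(\varepsilon^2e).$$

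By (a.3), $\|R-U\|=O_p(\bar e)$. Replacing $R$ with $U$ therefore changes this expression by at most $cN(\|R\|+\|U\|)\|R-U\|=O_p(\varepsilon\bar e)$. Finally, by (a.1) and $C\le Id$,

$$E|\langle U,FU+UF\rangle|\le\frac{2H}T\,Tr(C)\,Tr(|F|C)\le c\,q/T.$$

The last term of (a.5) is thus $O_p(\varepsilon\bar e)$.

d) *Expansion.* We have shown that $J_T\Delta=-D^*U-D^*\varrho+O_p(\varepsilon\bar e)$. Since $\|J_T^{-1/2}D^*\|_{op}=1$ and $J_T\ge c\,Id$,

$$J_T^{1/2}\Delta=T^{-1/2}J_T^{-1/2}S_T+O_p(\varepsilon\bar e).$$

The vector $S_T$ is centered, with variance at most $I_T\le J_T$. Hence $\bar e=O_p(T^{-1/2})$, and (3.2) follows.

e) *Limit law.* Fix a unit vector $x$ and let $A=-DJ_T^{-1/2}x$, so that $\sum_h\|A_h\|^2=1$. Put $z_t=\sum_hA_hw_{t-h}$. The difference between $x'J_T^{-1/2}S_T$ and the martingale $T^{-1/2}\sum_{t=1}^Tw_t'z_t$ has variance at most $H/T$. By independence,

$$E\|z_t\|^4\le3\Big(\sum_hE\|A_hw_0\|^2\Big)^2+\sum_hE\|A_hw_0\|^4\le cN^2.$$

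So $E(w_t'z_t)^4\le cN^4=o(T)$, which is Lyapunov's condition. The conditional variances $z_t'Cz_t$ are $H$-dependent, with mean $x'J_T^{-1/2}I_TJ_T^{-1/2}x$. Their average has variance at most $cHN^2/T\to0$. The martingale central limit theorem completes the proof of ii).

f) *Variance estimation.* At $\hat\theta_T$, we have $(\hat J_T)_{jk}=\langle\partial_jR,B(\partial_kR)B\rangle$. The matrix $\hat I_T$ has the same form, with $BR_0B$ in place of $B$. By (a.3) and (a.4), the differences $\partial_jR-D_j$, $B-Id$ and $BR_0B-C$ are $o_p(1)$. Since $\|DJ_T^{-1/2}\|_{op}=1$ and $J_T^{-1/2}$ is bounded, iii) follows. QED

### Proof of Proposition 2

Assumption A.1 holds with $K_0=H_0=1$ and $\gamma(\theta)=-\theta e^{2\theta}$. Assumption A.2 holds with $N=K$, because the observations are independent with bounded components. We have $J_T=1/4$ and $I_T=1/16$. By Proposition 1 i), $\hat\theta_T=O_p(T^{-1/4})$. Put $e=T^{-1/2}+|\hat\theta_T|$.

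Let $G_h(\theta)=\exp(-2\theta)\hat\Gamma(h;\theta)$ and $G=(G_1,\dots,G_H)$. In this proof, $B=[G_0(\theta)+\exp(-2\theta)Id]^{-1}$, so that $L_T=\langle G,BGB\rangle$. Let $\iota$ be the first basis vector, and let a dot denote the derivative in $\theta$.

Each $G_h$ is quadratic in $\theta$, and only its first row and column depend on $\theta$. Its coefficients are sums of at most two sample covariances, and are within $O(T^{-1/2})$ of their population values in $L^2$, uniformly in $h$. Hence, uniformly on $\Theta$,

$$\|\dot G-(-\iota\iota',0,\dots,0)\|=O_p(\sqrt{HK/T})=o_p(T^{-1/4}),\qquad\|\dot G_0\|=O_p(\sqrt{K/T}+|\theta|).$$

Likewise, $\|G(0)\|=O_p(T^{-1/4})$, $\|G_0(0)-Id\|=o_p(1)$ and $\|(G_0(0)-Id)\iota\|=O_p(\sqrt{K/T})$.

Consequently, at $\hat\theta_T$, both $B$ and $\dot B$ equal $Id/2+o_p(1)$ in operator norm, and

$$\|B\iota-\iota/2\|=O_p(\sqrt{K/T}+|\hat\theta_T|),\qquad\|G\|=O_p(T^{-1/4}),\qquad\|G\|^2=\|G(0)\|^2+o_p(e).$$

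The two terms of the first-order condition are therefore

$$2\langle\dot G,BGB\rangle=\tfrac12\big[\hat\theta_T-\iota'G_1(0)\iota\big]+o_p(e),\qquad\langle G,\dot BGB+BG\dot B\rangle=\tfrac12\|G(0)\|^2+o_p(e).$$

It follows that

$$\hat\theta_T=\iota'G_1(0)\iota-\|G(0)\|^2+o_p(T^{-1/2}).$$

Since $\sqrt T\,\iota'G_1(0)\iota\to N(0,1)$ in law, it remains to show that $T\|G(0)\|^2/q\to1$ in probability. The centering is negligible by (a.2), so consider

$$\frac1T\sum_{h\le H}\sum_{i,k\le K}\sum_{s,t>h}Y_{i,t}Y_{k,t-h}Y_{i,s}Y_{k,s-h}.$$

The terms with $s=t$ contribute $q(1+o_p(1))$. Each other term is a bounded monomial in which two or four variables have exponent one. By symmetry, two such monomials are orthogonal unless these sets of variables coincide, and each set comes from at most 24 choices of the indices. The terms with $s\ne t$ thus contribute $O_p(\sqrt q)$. QED

### Proof of Proposition 3

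We use two lemmas. The first is the coupling bound of Wu (2005), written for two-sided sequences.

**Lemma A.1:** Let $\xi_t=\xi(u_{t+i},i\in\mathbb Z)$ be square integrable with values in a Hilbert space. Let $\omega_i$ be the $L^2$ norm of its change when $u_{t-i}$ is replaced by an independent copy. Then

$$E\Big\|\sum_{t\in\mathcal T}(\xi_t-E\xi_t)\Big\|^2\le|\mathcal T|\Big(\sum_i\omega_i\Big)^2.$$

Proof: Decompose the sum into orthogonal martingale increments for the filtration $\sigma(u_k,k\le s)$. By Jensen's inequality, the increment at $s$ has $L^2$ norm at most $\sum_{t\in\mathcal T}\omega_{t-s}$. These bounds are at most $\sum_i\omega_i$, and their sum over $s$ is $|\mathcal T|\sum_i\omega_i$. QED

The second lemma shows that pairwise independence identifies the parameter. It is related to the uniqueness results of Chan, Ho and Tong (2006). Its method, deducing normality from a linear regression, is classical [see Rosenblatt (2000)].

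**Lemma A.2:** Under Assumption V, if the variables $Y_t-\theta X_{t-1}$, $t\in\mathbb Z$, are pairwise independent, then $\theta=\theta_0$.

Proof: The centered residuals are $e_t=\sum_j\Pi_j\bar u_{t-j}$, where $\Pi(z)=\Phi_\theta(z)\Phi_{\theta_0}(z)^{-1}$ is expanded on the unit circle. They form a white noise, so $\Pi(z)\Sigma\Pi(\bar z)'$ equals their variance $\Sigma_e$ on the circle. The rational function $\det\Pi$ equals 1 at $z=0$, so it does not vanish identically. Hence $\Sigma_e$ is invertible, and so is $\Pi(z)$ on the whole circle.

Thus $\bar u_{-j}$ is a mean square convergent linear combination of the $e_t$. By pairwise independence, its regression on $e_0$ is linear:

$$E[\bar u_{-j}\mid e_0]=\Sigma\Pi_j'\Sigma_e^{-1}e_0.$$

Let $\psi_u$ and $\psi_e$ be the log characteristic functions of $\bar u_0$ and $e_0$ near zero. Multiply the last identity by $\exp(is'e_0)$, take expectations, and divide by $E\exp(is'e_0)$. For all $j$, and for $s$ in a fixed neighborhood of zero, this gives

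$$\nabla\psi_u(\Pi_j's)=\Sigma\Pi_j'\Sigma_e^{-1}\nabla\psi_e(s).$$

Suppose that infinitely many $\Pi_j$ are nonzero. Along a subsequence, $\Pi_j\to0$ and $\Pi_j/\|\Pi_j\|\to G\ne0$. Since $\nabla\psi_u(s)=-\Sigma s+o(\|s\|)$, we obtain $G'\Sigma_e^{-1}\nabla\psi_e(s)=-G's$.

Let $y$ be a nonzero column of $\Sigma_e^{-1}G$. Then $\frac d{dx}\psi_e(xy)=-x\,y'\Sigma_ey$ near zero. So $y'e_0$ has Gaussian moments and is Gaussian. By Cramér's decomposition theorem, $y'\Pi_j\bar u_{-j}$ is Gaussian whenever $\Pi_j'y\ne0$. Such a $j$ exists, which contradicts V iii).

Therefore $\Pi$ is a Laurent polynomial. As a rational function it equals $Id$ at zero, so it is a polynomial with $\Pi_0=Id$. If its degree were $k\ge1$, we would have $Ee_ke_0'=\Pi_k\Sigma\ne0$. Hence $\Pi=Id$. QED

a) *The pairwise scores.* Let $a$ be continuously differentiable and square integrable together with its gradient. Then $af$ and its gradient are integrable, so $E\nabla a(u_t)=E[a(u_t)\varphi(u_t)]$. In particular, $E\varphi=0$ and $E[\bar u\varphi']=Id$.

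Let $L_0^2$ be the space of centered functions in $L^2(f)$. For $h\ge1$, define in $L_0^2\otimes L_0^2$

$$\ell_h^\tau(u,u^*)=\varphi(u)'\tau\Psi_h\bar u^*+\varphi(u^*)'\tau\Psi_{-h}\bar u.$$

Expanding the square and grouping the terms of (3.4) gives

$$\tau'J^*\tau=\sum_{h\ge1}\|\ell_h^\tau\|^2,\qquad\tau'S_T^*=T^{-1/2}\sum_{h\ge1}\sum_{t=h+1}^T\ell_h^\tau(u_t,u_{t-h}).\tag{a.7}$$

Write $w_t=w(u_t)$. The derivative of $w_t(\theta)$ in direction $\tau$ is $-[\partial w(u_t)/\partial u']\tau X_{t-1}$. In its covariance with $w_s$, $s\ne t$, only the term $\Psi_{t-s}\bar u_s$ of (2.3) contributes. Integration by parts therefore yields

$$(D\tau)_h=-E\big[w_tw_{t-h}'\,\ell_h^\tau(u_t,u_{t-h})\big].\tag{a.8}$$

Define the operator $Q$ on $L_0^2$ by $(Qb)(u)=w(u)'E[w_tb(u_t)]$. Since $C\le Id$, we have $0\le Q\le Id$. Let $\tilde\ell_h^\tau=(Q\otimes Q)\ell_h^\tau$ for $h\le H$, and $\tilde\ell_h^\tau=0$ otherwise. By (a.8),

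$$\tau'J_T\tau=\sum_h\langle\ell_h^\tau,\tilde\ell_h^\tau\rangle,\quad\tau'I_T\tau=\sum_h\|\tilde\ell_h^\tau\|^2,\quad\tau'S_T=T^{-1/2}\sum_h\sum_{t=h+1}^T\tilde\ell_h^\tau(u_t,u_{t-h}).\tag{a.9}$$

b) *Nonsingularity.* The $2n$ components of $(\bar u,\varphi)$ are linearly independent. Indeed, suppose that $y_1'\bar u=y_2'\varphi$ almost surely. If $y_1=0$, then $y_2=E[\bar u\varphi']y_2=0$. If $y_1\ne0$, integration by parts shows that the characteristic function $\chi$ of $y_1'\bar u$ solves $d\chi/dx=-(y_1'y_2)\,x\chi$. It is then Gaussian, contrary to V iii).

Consequently,

$$\ell_h^\tau=0\iff\tau\Psi_h=\tau\Psi_{-h}=0.\tag{a.10}$$

If $\tau'J^*\tau=0$, then $\tau\Psi(z)=\tau\Psi_0$, that is, $\tau(z\,Id,\dots,z^pId)'=\tau\Psi_0\Phi_{\theta_0}(z)$. Setting $z=0$ in this polynomial identity gives $\tau\Psi_0=0$, and then $\tau=0$. So $J^*$ is positive definite.

c) *Assumption A.1.* The functions (2.5) and their first two derivatives have square summable suprema, which gives parts i) and iii).

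The map $\tanh$ is bounded and injective, so the centered functions (2.5) span a dense subspace of $L_0^2$. By (a.8) and b), no nonzero direction annihilates the derivatives of all their autocovariances. Since $d$ is finite, some finite set of autocovariances has a Jacobian of rank $d$. This set has no common zero other than $\theta_0$ in a small open ball around $\theta_0$.

If all the autocovariances vanish at some $\theta$, the joint moments of the bounded vectors $x_t$ and $x_{t-h}$ factorize, so the residuals are pairwise independent. By Lemma A.2, each $\theta$ outside the ball therefore has a nonzero autocovariance, which stays nonzero nearby. By compactness, finitely many autocovariances suffice. This gives part ii).

d) *Assumption A.2.* Take $N_T=T^{\epsilon/4}$. By Lemma 1 and $1/\delta_T=O(T^\kappa)$,

$$m_{i,t}\le c\sqrt{N_T}\,\|X_{t-1}\|^i,\qquad i=0,1,2.$$

Thus (3.1) holds with $(r,r^*)=(\infty,1)$. For $\xi_t=\partial_jw_t\,w_{t-h}'$, we have $\omega_i\le cN_T$ if $i\in\{0,h\}$, and $\omega_i\le cN_T\|\Psi_i\|$ otherwise. Lemma A.1 gives A.2. Finally, $q_T=O(T^{1/2-\epsilon/2})$, so Proposition 1 applies.

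e) *The limit.* For $b\in L_0^2$, the ridge regression identity reads

$$\langle b,(Id-Q)b\rangle=\inf_y\big\{\|b-y'(a-Ea)\|_{L^2(f)}^2+\delta\|y\|^2\big\}.$$

By density, this tends to zero as $K\to\infty$ and $\delta\to0$. Since $0\le Q\le Id$, both $Q$ and $Q\otimes Q$ converge strongly to the identity. As $H\to\infty$ and $\sum_h\|\ell_h^\tau\|^2<\infty$, dominated convergence gives

$$\sum_h\|\tilde\ell_h^\tau-\ell_h^\tau\|^2\to0.$$

By (a.7) and (a.9), $J_T\to J^*$ and $I_T\to J^*$. Terms belonging to distinct pairs of dates are orthogonal, so the last sum also bounds $E[\tau'(S_T-S_T^*)]^2$. Proposition 1 now gives all the claims. QED

### Proof of Proposition 4

a) *The exact likelihood.* We use the causal-noncausal factorization [Breidt et al. (1991), Gourieroux and Jasiak (2017), Davis and Song (2020)]. Write $X_t=\Lambda X_{t-1}+\mathbf eu_t$, where $\Lambda$ is the companion matrix and $\mathbf e=(Id,0,\dots,0)'$.

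The spectral projectors for the eigenvalues inside and outside the unit circle are continuous near $\theta_0$. Hence there is a continuous invertible matrix $A(\theta)$, with row blocks $A^1$ and $A^2$, such that $A\Lambda A^{-1}=\mathrm{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ and $\Lambda_2^{-1}$ have spectral radius below one. An empty block is omitted. Then

$$A^1X_0=\sum_{j\ge0}\Lambda_1^jA^1\mathbf eu_{-j},\qquad A^2X_T=-\sum_{j\ge1}\Lambda_2^{-j}A^2\mathbf eu_{T+j}.\tag{a.11}$$

The matrix $[\mathbf e,\Lambda\mathbf e,\dots,\Lambda^{p-1}\mathbf e]$ is block triangular and invertible. So the first $p$ terms of each series are a surjective linear image of $p$ errors, and the two vectors have densities $p_1$ and $p_2$.

The variables $A^1X_0,u_1,\dots,u_T,A^2X_T$ are independent, and they are a one-to-one linear function of the sample. For a parameter $\theta$ and an error density $f$, the likelihood is therefore

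$$|\det A|\;p_1(A^1X_0)\;p_2(A^2X_T)\;|\det\Lambda_2|^T\prod_{t=1}^Tf(Y_t-\theta X_{t-1}).\tag{a.12}$$

b) *The boundary factors.* Invertible affine changes of variables act continuously on $L^1$. This implies the following fact. Suppose that $V_T$ converges in total variation to a vector with a density, that $G_T$ converges to a matrix of full row rank, and that $V_T^*$ is independent of $V_T$ and converges in law. Then $G_TV_T+V_T^*$ converges in total variation. To check this, complete $G_T$ to an invertible matrix and use an almost surely convergent version of $V_T^*$.

Under $P_T^{\tau,b}$, the error density tends to $f$ in $L^1$ and has bounded second moments. Apply the fact to (a.11), taking the first $p$ errors as $V_T$. It shows that the corresponding densities $p_{i,T}$ tend to $p_i$ in $L^1$.

Under $P_T$, put $y_T=A^1(\theta_T)X_0$ and $y=A^1(\theta_0)X_0$. Then $y_T\to y$ almost surely. Since $X_0$ has a density, the laws also converge in total variation. Hence $p_{1,T}(y_T)-p_1(y_T)\to0$ in probability, and $p_1(y_T)-p_1(y)\to0$ in probability by Lusin's theorem. Also, $p_1(y)>0$ almost surely. By stationarity, the same argument applies to $p_2$. The first three factors of (a.12) thus contribute $o_p(1)$ to the log-likelihood ratio.

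c) *The determinants.* Let $Z_t=\sum_{j\ne0}\Psi_j\bar u_{t-j}$, which is independent of $u_t$, and let $B_T=Id-T^{-1/2}\tau\Psi_0$. Under $P_T$,

$$Y_t-\theta_TX_{t-1}=\mathcal A_T(u_t-z_t),\qquad z_t=T^{-1/2}B_T^{-1}\tau Z_t.$$

At this point, the alternative error density equals $f_T(u_t-z_t)/|\det B_T|$.

By Jensen's formula, $\log|\det\Lambda_2|$ is the average of $\log|\det\Phi_\theta(z)|$ over the unit circle. Moreover, $\Phi_{\theta_T}(z)\Phi_{\theta_0}(z)^{-1}=Id-T^{-1/2}\tau\Psi(z)$. In the second-order expansion of the logarithms, the terms in $\Psi_0$ cancel, which leaves

$$T\log\frac{|\det\Lambda_2(\theta_T)|}{|\det\Lambda_2(\theta_0)|\,|\det B_T|}\to-\frac12\sum_{j\ne0}Tr(\tau\Psi_j\tau\Psi_{-j}).\tag{a.13}$$

d) *The main sum.* We follow Le Cam's square root expansion. The regressor $Z_t$ depends on future errors, so Lemma A.1 replaces the usual martingale argument. Put

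$$\zeta_t=\sqrt{f_T(u_t-z_t)/f(u_t)}-1,\qquad\eta_t=b(u_t)+\varphi(u_t)'\tau Z_t.$$

For fixed $Z_t$, condition (3.5) and V ii) give

$$\sqrt T\big[\sqrt{f_T}(\cdot-z_t)-\sqrt f\big]\to\tfrac12(b+\varphi'\tau Z_t)\sqrt f\quad\text{in }L^2(du).$$

The norm of the left side is at most $c(1+\|Z_t\|)$. By dominated convergence, $\xi_t=\sqrt T\zeta_t-\eta_t/2$ tends to zero in $L^2$, and

$$TE\zeta_t=-\frac T2\,E\big\|\sqrt{f_T}(\cdot-z_t)-\sqrt f\big\|_{L^2(du)}^2\to-\frac18E\eta_t^2.$$

By (3.5), translates of $\sqrt{f_T}$ are Lipschitz in the shift as elements of $L^2(du)$, uniformly in $T$. Hence the coefficients of Lemma A.1 for $\xi_t$ satisfy $\omega_j\le c\|\Psi_j\|$ for $j\ne0$. They also satisfy $\omega_j\le2\|\xi_t\|_{L^2}\to0$ for all $j$. So $\sum_j\omega_j\to0$, and

$$\sum_t\zeta_t=\frac1{2\sqrt T}\sum_t\eta_t-\frac18E\eta_t^2+o_p(1).$$

The ergodic theorem and $\|\xi_t\|_{L^2}\to0$ give $\sum_t\zeta_t^2\to E\eta_t^2/4$ and $\max_t|\zeta_t|\to0$ in probability. Therefore

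$$2\sum_t\log(1+\zeta_t)=\frac1{\sqrt T}\sum_t\eta_t-\frac12E\eta_t^2+o_p(1).\tag{a.14}$$

e) *Conclusion.* We have $E\eta_t^2=Eb(u_t)^2+\sum_{j\ne0}Tr(\mathcal F\tau\Psi_j\Sigma\Psi_j'\tau')$. The sum $T^{-1/2}\sum_t\varphi(u_t)'\tau Z_t$ differs from $\tau'S_T^*$ only through errors dated outside $1,\dots,T$. This difference has $L^2$ norm at most $cT^{-1/2}\sum_j|j|\|\Psi_j\|\to0$. Adding (a.13) and (a.14) gives the expansion in i).

Up to a similar boundary term, $\tau'S_T^*$ is the normalized sum of the stationary ergodic martingale differences $\sum_{h\ge1}\ell_h^\tau(u_t,u_{t-h})$. These have variance $\tau'J^*\tau$ and are uncorrelated with $b(u_t)$. This proves the joint normality in i).

The family $P_T^{\tau,0}$ is thus locally asymptotically normal with nonsingular information $J^*$. Part ii) is Hájek's convolution theorem for such a family [van der Vaart and Wellner (1996), Theorem 3.11.2]. By Proposition 3, $\sqrt T(\hat\theta_T-\theta_0)$ and the log-likelihood ratio are jointly asymptotically normal with covariance $\tau$. Le Cam's third lemma gives iii). QED

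### Proof of Corollary 1

Steps a) and b) of the proof of Proposition 3 do not use the form (2.5). Write $\ell_h^\tau=\tau'\ell_h$ and $\tilde\ell_h^\tau=\tau'\tilde\ell_h$, and let $k_h=J^{-1}\tilde\ell_h-(J^*)^{-1}\ell_h$. By (a.7) and (a.9),

$$J^{-1}IJ^{-1}-(J^*)^{-1}=\sum_{h\ge1}E[k_hk_h']\ge0.$$

Suppose that equality holds. Then $\ell_h=0$ for $h>H$, so by (a.10) $\Psi(z)$ is a Laurent polynomial. By (2.3), so is $\Phi_{\theta_0}(z)^{-1}$. Hence $\det\Phi_{\theta_0}$ has no nonzero root. It equals 1 at zero, so it is constant.

Equality also forces $\ell_h^\tau\in V\otimes V$ for all $h$ and $\tau$, where $V$ is the span of the centered transformations. Since $J^*\ne0$, there are $j\ne0$ and $y$ with $\Psi_jy\ne0$. By the linear independence of the components of $(\bar u,\varphi)$, there is $b\in L_0^2$ with $E[b\varphi]=0$ and $E[b\bar u]=y$. Integrating $\ell_{|j|}^\tau$ against $b$ in the appropriate argument gives $\varphi'\tau\Psi_jy\in V$. Since $\tau$ is arbitrary, every component of $\varphi$ belongs to $V$. QED
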